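# QUASI-PERIODIC TRAPPING IN PRINCIPAL SINGULAR SUBSPACE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal singular subspace network with $p$ neurons is a system of ordinary differential equations designed to learn the $p$ leading singular directions of a cross-correlation matrix $C$. Elfadel showed that it cannot oscillate when its weights are orthonormal. We ask what happens otherwise, assuming that the nonzero singular values of $C$ are simple and that $2\le p\le\operatorname{rank}C$. We prove that a set of initial weights of positive Lebesgue measure gives bounded trajectories that oscillate forever. Such trajectories can stay arbitrarily close to orthonormal weights. When the left weights are large enough, they can instead stay arbitrarily close to the span of the first $p-2$ singular directions and any two consecutive later ones. In particular, two neurons can be trapped near the directions of the two smallest nonzero singular values. The proof uses a time-reversal symmetry and KAM theory.

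## 1. INTRODUCTION

Let $C=E[\mathbf y\mathbf x^T]\in\mathbb R^{m\times n}$ be the cross-correlation matrix of two zero-mean random vectors. Write $C=\sum_{k=1}^r s_k\mathbf u_k\mathbf v_k^T$ for its singular value decomposition. We assume throughout that $s_1>\dots>s_r>0$. The averaged cross-coupled Hebbian rule for weights $L\in\mathbb R^{m\times p}$, $R\in\mathbb R^{n\times p}$ is

$$\dot L=(I-LL^T)CR,\qquad \dot R=(I-RR^T)C^TL. \tag{1}$$

Its purpose is to align the column spaces of $L$ and $R$ with the first $p$ left and right singular vectors.

The case $p=1$ is due to Diamantaras and Kung [2]. Elfadel [1] studied (1) on two invariant sets. On the product $S_{m,p}\times S_{n,p}$ of Stiefel manifolds, $-\operatorname{tr}L^TCR$ is a Lyapunov function, and this excludes sustained oscillations. On the set $\Sigma_p(C)$ where $L^TCR$ is symmetric, (1) leads to a Riccati equation, as Oja's flow does [3]. Tsuzuki and Ohki [4] have extended the convergence theory of Oja's flow to general square matrices. They apply it to a singular subspace algorithm that agrees with (1) on $\Sigma_p(C)$.

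For $p\ge2$ both invariant sets have measure zero. Can the network oscillate outside them, and can it do so with positive probability when the initial weights have a positive density? We show that it can. The skew part of $L^TCR$ is conserved and acts like an angular momentum. It can keep two neurons rotating forever, and fast rotation holds them near a subspace at which every equilibrium with orthonormal weights is unstable. This resembles the gyroscopic stabilization of a spinning top. We know of no earlier proof of quasi-periodic motion on a set of positive measure for (1).

We use Sevryuk's reversible KAM theorem [5, 6], his idea of exciting elliptic normal modes [5], and Devaney's construction of symmetric periodic orbits [7]. The main obstacle is that three normal frequencies sum to zero for every $C$ and every rotation speed. Herman's resonance is a similar obstacle in the planetary problem, and the idea of proving frequencies independent by complex continuation is taken from there [8].

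## 2. ROTATING SOLUTIONS

### 2.1. Invariants

Put $Z=L^TCR$, $E=I-L^TL$ and $F=I-R^TR$. As in [1],

$$\dot Z=R^TC^TCR+L^TCC^TL-ZZ^T-Z^TZ,$$
$$\dot E=-Z^TE-EZ,\qquad \dot F=-ZF-FZ^T. \tag{2}$$

Hence $Z-Z^T$ is constant. The flow commutes with $(L,R)\mapsto(Lg,Rg)$ for $g\in O(p)$.

We work in the singular bases, where $C$ is diagonal. The first $r$ rows of $L$ and $R$ form the *active part* and obey a closed system. The remaining rows satisfy $\dot{\mathbf l}=-\mathbf lZ$ and $\dot{\mathbf r}=-\mathbf rZ^T$.

### 2.2. Periodic Orbits

Let $2\le p\le r$ and $p-1\le j\le r-1$. Put $\sigma_1=s_j$ and $\sigma_2=s_{j+1}$. For $\theta>0$ and $k=1,2$, define

$$z_k=\sqrt{\sigma_k^2+\theta^2},\qquad a_k=\sqrt{\frac{z_k}{z_k-\theta}},\qquad b_k=\sqrt{\frac{z_k}{z_k+\theta}}.$$

These satisfy

$$\sigma_ka_kb_k=z_k,\qquad \sigma_kb_k=(z_k-\theta)a_k,\qquad \sigma_ka_k=(z_k+\theta)b_k. \tag{3}$$

Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $\Theta=0_{p-2}\oplus(-\theta J)$, and

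$$L_*=[\mathbf u_1,\dots,\mathbf u_{p-2},\,a_1\mathbf u_j,\,a_2\mathbf u_{j+1}],\qquad R_*=[\mathbf v_1,\dots,\mathbf v_{p-2},\,-b_2\mathbf v_{j+1},\,b_1\mathbf v_j].$$

By (3), $(L_*e^{\Theta t},R_*e^{\Theta t})$ is a periodic solution of (1). It lies in the compact set $\Gamma_\theta=\{(L_*g,R_*g):g\in O(p)\}$.

Call $s_k$ *idle* if $p-1\le k\le r$ and $k\ne j,j+1$. For idle $s$, set

$$\delta_s=\sqrt{(\sigma_1^2-s^2)(\sigma_2^2-s^2)}.$$

This is positive because $\sigma_1,\sigma_2$ are consecutive. Also set

$$N=\operatorname{diag}(z_1,z_2),\quad \rho=\sqrt{z_1z_2},\quad y=\theta^2+\rho^2,\quad \kappa=\theta\rho(z_1+z_2).$$

Call $\theta$ *admissible* if

$$16y^3>27\kappa^2\qquad\text{and}\qquad y>s^2+\delta_s\ \text{ for every idle } s. \tag{4}$$

Our main result is the following.

**Proposition 1** *Let $C$ have simple nonzero singular values, let $2\le p\le r$ and $p-1\le j\le r-1$, and let $\theta$ be admissible. For every $\varepsilon>0$, there is a set of initial conditions of positive Lebesgue measure in $\mathbb R^{m\times p}\times\mathbb R^{n\times p}$ whose trajectories have these properties.*

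*(a) They exist and stay within $\varepsilon$ of $\Gamma_\theta$ for all $t\ge0$.*

*(b) Their active part is exponentially asymptotic to a nonconstant quasi-periodic solution. It equals that solution if $p=2$.*

*(c) If $p<r$, neither the column space of $L(t)$ nor that of $R(t)$ converges.*

Two ranges of $\theta$ are always available.

*Fast rotation.* As $\theta\to\infty$, we have $y\sim2\theta^2$ and $\kappa\sim2\theta^3$. So all large $\theta$ are admissible, for every $j$. If $j\ge p$, the network is then trapped near a nonprincipal subspace. For example, with $C=\operatorname{diag}(3,2,1)$ and $p=j=2$, the value $\theta=3$ is admissible. The trapped network never learns the major singular vector.

*Slow rotation.* Let $j=p-1$. Every idle $s$ is then below $\sigma_2$, and

$$(\sigma_1\sigma_2-s^2)^2-\delta_s^2=s^2(\sigma_1-\sigma_2)^2>0.$$

As $\theta\to0$, we have $y\to\sigma_1\sigma_2$ and $\kappa\to0$, so all small $\theta$ are admissible. Since $a_k,b_k\to1$, every neighborhood of $S_{m,p}\times S_{n,p}$ contains a positive measure of forward trajectories that oscillate forever.

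## 3. TWO-NEURON DYNAMICS

In this section $p=2$ and $m=n=r$.

### 3.1. Reduced Equations

Substituting $L=\hat Le^{-\theta Jt}$ and $R=\hat RJe^{-\theta Jt}$ in (1) gives

$$\dot{\hat L}=[(I-\hat L\hat L^T)C\hat R+\theta\hat L]J,\qquad \dot{\hat R}=[-(I-\hat R\hat R^T)C\hat L+\theta\hat R]J. \tag{5}$$

The function $H=\operatorname{tr}\hat L^TC\hat R=Z_{12}-Z_{21}$ is conserved.

Write rows $j,j+1$ of $\hat L$ and $\hat R$ as $\operatorname{diag}(a_1,a_2)A$ and $\operatorname{diag}(b_1,b_2)B$. The periodic orbit becomes the equilibrium $A=B=I$, with all idle rows zero. The subspace where the idle rows vanish is invariant, and on it

$$\dot A=[(I-AA^T)NB+\theta(A-B)]J,\qquad \dot B=[-(I-BB^T)NA-\theta(A-B)]J. \tag{6}$$

Let $D=\operatorname{diag}(1,-1)$. Let $G$ send $(A,B)$ to $(DAD,DBD)$ and multiply each idle row by $D$ on the right. Since $DJD=-J$, the involution $G$ reverses time in (5). It also fixes the equilibrium and preserves $H$.

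To remove the rotation symmetry, we restrict to the slice where $A+B$ is symmetric. We add to (5) the unique multiple of $(\hat LJ,\hat RJ)$ that makes it tangent to this slice. We then restrict to the level $H=z_1+z_2$. We use the tangent space of this level as a chart, projecting along the direction $(A,B)=(I,I)$.

The result is the *reduced system*. It is an analytic $G$-reversible vector field near the origin of $\mathbb R^{2d}$, where $d=2r-1$, and it depends analytically on $\theta$. The derivative of $z_1+z_2$ with respect to $\theta$ is positive. Therefore $\theta$, the reduced variables and the rotation angle are local coordinates on the whole phase space.

### 3.2. Normal Frequencies

**Proposition 2** *For admissible $\theta$, the eigenvalues of the reduced system are $\pm i\nu_1,\dots,\pm i\nu_d$ with all $\nu_k$ real. The first three frequencies are the roots of*

$$\nu^3-4y\nu-4\kappa=0. \tag{7}$$

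*Each idle $s$ contributes the two frequencies*

$$\sqrt{(y-s^2+\delta_s)/2}\ \pm\ \sqrt{(y-s^2-\delta_s)/2}. \tag{8}$$

*Moreover, the complex subspace $V$ spanned by the eigenvectors for $i\nu_1,i\nu_2,i\nu_3$ is invariant under the complexified nonlinear reduced system.*

*Proof:* Let $\mathbf n=(\sqrt{z_2},-i\sqrt{z_1})^T$. For every $\xi\in\mathbb C^2$,

$$\mathbf n^TN\mathbf n=0,\qquad \mathbf n^TNJ=i\rho\,\mathbf n^T,\qquad i\rho\,\xi\mathbf n^T=i\rho\,\mathbf n\xi^T+(\mathbf n^TN\xi)J.$$

Define $V$ by setting the idle rows to zero and taking

$$A=I+\mathbf n\xi^T,\qquad B=I+\mathbf n\eta^T,\qquad \xi+\eta\in\mathbb C\,\mathbf n.$$

Put $c=\mathbf n^TN\xi=-\mathbf n^TN\eta$. On $V$, the matrix $A+B$ is symmetric and

$$A^TNB=N+\xi\mathbf n^TN+N\mathbf n\eta^T$$

has trace $z_1+z_2$. Thus $V$ is a three-dimensional linear subspace of the complexified chart.

Adding $c(AJ,BJ)$ to (6) and using the three identities gives $(\mathbf n\dot\xi^T,\mathbf n\dot\eta^T)$, where

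$$\dot\xi=-K\xi-i\rho(\xi^T\xi)\mathbf n+(\theta+c)J^T(\xi-\eta),$$
$$\dot\eta=K\eta+i\rho(\eta^T\eta)\mathbf n-(\theta+c)J^T(\xi-\eta).$$

Here $K=i\rho I-JN$, so that $K\xi=(i\sqrt{z_1}\,\xi_1-\sqrt{z_2}\,\xi_2)\mathbf n$. Hence $\dot\xi+\dot\eta\in\mathbb C\,\mathbf n$, and $V$ is invariant.

Write $\xi+\eta=\alpha\mathbf n$ and $\xi-\eta=\beta$. The linearization in $(\alpha,\beta_1,\beta_2)$ is

$$\begin{bmatrix}0&-i\sqrt{z_1}&\sqrt{z_2}\\-2i\rho\sqrt{z_2}&0&-2\theta\\-2\rho\sqrt{z_1}&2\theta&0\end{bmatrix}.$$

Its characteristic polynomial is $\lambda^3+4y\lambda+4i\kappa$, which gives (7). By (4), the roots of (7) are real and distinct. Since $V\cap\bar V=0$, the spaces $V$ and $\bar V$ account for all six reduced directions of (6).

An idle pair of rows satisfies, to first order,

$$\dot{\mathbf l}=[s\mathbf r-\mathbf l(N-\theta)]J,\qquad \dot{\mathbf r}=[-s\mathbf l+\mathbf r(N+\theta)]J.$$

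The column vector $(l_1,r_1)^T$ therefore has second derivative $-M_2M_1(l_1,r_1)^T$, where

$$M_k=\begin{bmatrix}z_k-\theta&-s\\ s&-z_k-\theta\end{bmatrix}.$$

The matrix $M_2M_1$ has trace $2(y-s^2)$ and determinant $\delta_s^2$. This gives (8). ■

Equation (7) forces the resonance $\nu_1+\nu_2+\nu_3=0$. We next show that there is no other identical relation.

**Proposition 3** *On an interval of admissible $\theta$, every linear relation among $\nu_1,\dots,\nu_d$ with constant real coefficients is a multiple of $\nu_1+\nu_2+\nu_3=0$.*

*Proof:* Use $y$ as the variable. From $(z_1+z_2)^2=2y+\sigma_1^2+\sigma_2^2$ and $(y-\theta^2)^2=z_1^2z_2^2$ we obtain

$$\kappa^2=\frac{(y^2-\sigma_1^2\sigma_2^2)(y+\sigma_1^2)(y+\sigma_2^2)}{2y+\sigma_1^2+\sigma_2^2}.$$

Since $\sigma_1\ne\sigma_2$, this has a simple pole at $y_0=-(\sigma_1^2+\sigma_2^2)/2$. Near $y_0$, the roots of (7) are asymptotic to the three cube roots of $4\kappa$. Two turns around $y_0$ permute them cyclically and leave every function $\sqrt{y-c}$ unchanged.

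After eliminating $\nu_3$, a relation takes the form

$$e_1\nu_1+e_2\nu_2+\sum_c e'_c\sqrt{y-c}=0,$$

where $c$ runs over the numbers $s^2\pm\delta_s$. These numbers are distinct. Indeed, each satisfies

$$c^2-\sigma_1^2\sigma_2^2=s^2(2c-\sigma_1^2-\sigma_2^2),$$

and a common solution for two values of $s$ would force $\sigma_1=\sigma_2$.

Continue the relation to a neighborhood of $y_0$ and add its three cyclic images. This gives $\sum e'_c\sqrt{y-c}=0$, so every $e'_c$ vanishes. Finally, $\nu_1/\nu_2$ tends to a nonreal cube root of unity at $y_0$. Hence $e_1=e_2=0$. ■

### 3.3. Normal Form

By Proposition 3, for all but countably many admissible $\theta_0$, the only integer relations among the $\nu_k(\theta_0)$ are the multiples of $\nu_1+\nu_2+\nu_3=0$. Fix such a $\theta_0$ and take $\theta$ near it. Choose complex eigencoordinates $w_k$ in which $G$ is $w\mapsto\bar w$.

The resonant monomials of degree two or three in $\dot w_k$ are $w_k|w_l|^2$ and, when $\{k,l,l'\}=\{1,2,3\}$, also $\bar w_l\bar w_{l'}$. The last of these has coefficient zero. Otherwise $\dot{\bar w}_k$ would contain $w_lw_{l'}$, contradicting the invariance of $V$.

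The usual polynomial normalization commutes with $G$ and is analytic in $\theta$. It therefore gives

$$\dot w_k=iw_k\Big(\nu_k+\sum_l b_{kl}|w_l|^2\Big)+O(|w|^4), \tag{9}$$

with $b_{kl}$ real by reversibility. Define the *twists*

$$\tau_l=b_{1l}+b_{2l}+b_{3l},\qquad l=1,2,3.$$

They depend only on the invariant subsystem (6). The next statement holds for any ordering of the first three modes.

**Proposition 4** *For small $\varrho>0$, there is a locally unique periodic solution $\gamma$ with $w(0)$ real, $w_1(0)=\varrho$, $w_k(0)=o(\varrho)$ for $k\ge2$, and period $T=2\pi/|\hat\nu_1|$ near $2\pi/|\nu_1|$. It is analytic in $(\theta,\varrho)$. Its nontrivial Floquet multipliers are $e^{\pm i\hat\nu_kT}$ for $k\ge2$, and*

$$\hat\nu_k=\nu_k+b_{k1}\varrho^2+O(\varrho^3),\qquad 1\le k\le d. \tag{10}$$

*If $\tau_1\ne0$, these multipliers are simple and the $\hat\nu_k$ are real.*

*Proof:* Rescale $w$ by $\varrho$, so that the remainder in (9) becomes $O(\varrho^3)$. By reversibility, a solution with $w(0)$ real has period $T$ exactly when $w(T/2)$ is real.

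We solve these $d$ equations for $T,w_2(0),\dots,w_d(0)$. At $\varrho=0$ the Jacobian is diagonal. It is invertible because $\nu_k/\nu_1\notin\mathbb Z$ for $k\ge2$. The implicit function theorem gives a solution, which is $O(\varrho^3)$-close to the circular orbit of the truncated system.

The monodromy matrix is then $O(\varrho^3)$-close to that of the circular orbit. The latter consists of a block $I+O(\varrho^2)$ and the diagonal entries $\exp[\pm i(\nu_k+b_{k1}\varrho^2)T]$, $k\ge2$. Gershgorin's theorem gives (10).

At $\varrho=0$, the nontrivial multipliers differ from $\pm1$. Their only coincidences are $e^{i\nu_2T}=e^{-i\nu_3T}$ and its conjugate. If $\tau_1\ne0$, these split at order $\varrho^2$, because

$$\hat\nu_1+\hat\nu_2+\hat\nu_3=\tau_1\varrho^2+O(\varrho^3). \tag{11}$$

Reversibility makes the spectrum invariant under $\lambda\mapsto1/\bar\lambda$. Each nontrivial multiplier lies within $O(\varrho^3)$ of the unit circle, and at a distance of order at least $\varrho^2$ from the others. It must therefore equal its own reflection. ■

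### 3.4. Nonvanishing of a Twist

**Proposition 5** *The three twists do not all vanish identically on any interval of admissible $\theta$.*

*Proof:* After time is rescaled by $\theta$, system (6) depends only on $N/\theta$. This matrix is holomorphic near the positive $\theta$-axis and tends to $I$ as $\theta\to\infty$. The *limit system*, with $N=I$ and $\theta=1$, has frequencies

$$\nu_1=1+\sqrt5,\qquad \nu_2=-2,\qquad \nu_3=1-\sqrt5.$$

Their only integer relations are the multiples of $\nu_1+\nu_2+\nu_3=0$.

Treat $w$ and $\bar w$ as independent variables. The twists are then rational expressions in the Taylor coefficients, eigenvectors and frequencies. Whether they vanish does not depend on the scaling of the eigenvectors. Their finitely many divisors are nonzero in the limit system, and so have isolated zeros in $\theta$. The twists thus continue holomorphically along a path to $+\infty$ that avoids these zeros, possibly with their labels permuted. It suffices to prove that $\tau_1\ne0$ in the limit system.

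With $L=A$ and $R=BJ$, the limit system is, up to a rotation term,

$$\dot L=-LL^TR,\qquad \dot R=(2I-RR^T)L.$$

Identify $J$ with $i$, and write $L=l_1+l_2D$, $R=r_1+r_2D$ with complex $l_k,r_k$. Note that $Dl=\bar lD$. For $\{k,k'\}=\{1,2\}$ put

$$g_k=|l_k|^2,\quad h_k=|r_k|^2,\quad \bar l_kr_k=x_k+i\chi_k,\quad e=-g_1-g_2,\quad f=2-h_1-h_2.$$

The equations become

$$\dot l_k=er_k-2l_kl_{k'}\bar r_{k'},\qquad \dot r_k=fl_k-2r_kr_{k'}\bar l_{k'},$$

and the level $H=2$ is $\chi_1-\chi_2=1$. They imply

$$\begin{aligned}\dot g_k&=2ex_k-4g_kx_{k'},& \dot x_k&=eh_k+fg_k+4\chi_1\chi_2-4x_1x_2,\\ \dot h_k&=2fx_k-4h_kx_{k'},& \dot\chi_k&=-4(x_1\chi_2+x_2\chi_1).\end{aligned} \tag{12}$$

The functions $l_k=\sqrt{g_k}\,e^{i\omega_kt}$, $r_k=ic_kl_k$, with real constants $c_k$, solve the system if

$$ec_k^2+4\chi_{k'}c_k+f=0,\qquad \omega_k=ec_k+2\chi_{k'},\qquad \chi_k=c_kg_k.$$

These relations give $\omega_k^2=4\chi_{k'}^2-ef$ and $eh_k+fg_k=-4\chi_1\chi_2$.

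Set $g_2=\epsilon^2$ and impose $\chi_1-\chi_2=1$. At $\epsilon=0$, there is a nondegenerate solution $g_1=c_1=1$, $c_2=2+\sqrt5$. It has $\omega_1=-1$ and $\omega_2=-\sqrt5$, and it continues analytically in $\epsilon$.

Right rotations multiply $l_1$ and $l_2$ by opposite phases. The reduced orbit therefore has period $T=2\pi/|\omega_1+\omega_2|$, which tends to $2\pi/\nu_1$. It starts at a fixed point of $G$, at a distance of order $\epsilon$ from the equilibrium. Its first-order term in $\epsilon$ solves the linearized system and has period $2\pi/\nu_1$, so it lies in the first mode. By uniqueness, this is the orbit $\gamma$ of Proposition 4, with $\varrho$ of order $\epsilon$.

Along this orbit $x_1=x_2=0$. Differentiate the equation for $\dot x_k$ in (12) and linearize. With $\mu=g_1g_2(c_1-c_2)^2$, the result is

$$\begin{bmatrix}\ddot x_1\\ \ddot x_2\end{bmatrix}=-4\begin{bmatrix}\omega_1^2-\mu&2\chi_1\\-2\chi_2&\omega_2^2-\mu\end{bmatrix}\begin{bmatrix}x_1\\x_2\end{bmatrix}. \tag{13}$$

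Write the eigenvalues of this constant coefficient matrix as $-4\Omega_k^2$, with $\Omega_k$ near $\omega_k$. The functions $x_1,x_2$ have independent differentials on the reduced space, as one sees by varying the phases of $r_1$ and $r_2$. Hence $e^{\pm2i\Omega_kT}$ are Floquet multipliers.

Up to $O(\epsilon^4)$, we have $\chi_2=(2+\sqrt5)\epsilon^2$, $\mu=(6+2\sqrt5)\epsilon^2$, and

$$\Omega_1^2=\omega_1^2-\mu+\chi_2,\qquad \Omega_2^2=\omega_2^2-\mu-\chi_2.$$

It follows that

$$2(\Omega_1+\Omega_2)-2(\omega_1+\omega_2)=(7+13/\sqrt5)\,\epsilon^2+O(\epsilon^4).$$

So the multipliers $e^{2i\Omega_1T}$ and $e^{-2i\Omega_2T}$, which both tend to $e^{2\pi i\nu_2/\nu_1}$, split at order exactly $\epsilon^2$. If $\tau_1$ were zero, (11) would make their distance $O(\epsilon^3)$. ■

### 3.5. Invariant Tori

We use the following theorem of Sevryuk [5]; see also [6, Section 5].

*Let $\omega$ be analytic near a closed ball $\mathcal B\subset\mathbb R^{d'}$, with image in no linear hyperplane of $\mathbb R^d$. Consider analytic perturbations of $\dot\phi=\omega(Y)$, $\dot Y=0$ on $\mathbb T^d\times\mathcal B$ that are reversible under $(\phi,Y)\mapsto(-\phi,Y)$. If such a perturbation is small enough on a fixed complex neighborhood, it has analytic invariant $d$-tori carrying Diophantine quasi-periodic motions. The measure of the complement of these tori tends to zero with the perturbation.*

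**Proposition 6** *For admissible $\theta$, every neighborhood of $\Gamma_\theta$ contains a positive measure of nonconstant quasi-periodic trajectories.*

*Proof:* Admissibility is an open condition. By Propositions 3 and 5, we can choose $\theta_0$ as in Section 3.3, arbitrarily near the given value, with $\tau_1(\theta_0)\ne0$ after relabeling.

The map $(\theta,\varrho)\mapsto(\hat\nu_1,\dots,\hat\nu_d)$ is analytic for $\theta$ near $\theta_0$ and small $\varrho>0$. Suppose that its components satisfy a nonzero linear relation. Letting $\varrho\to0$ and applying Proposition 3 shows that the relation is $\hat\nu_1+\hat\nu_2+\hat\nu_3=0$. This contradicts (11). By analyticity, there is no relation on any open subset either.

Fix a small compact parameter set, with interior, on which $\varrho>0$. Parametrize $\gamma$ by $\phi_1=\hat\nu_1t$, and write its Floquet solutions as $e^{i\hat\nu_kt}v_k(\phi_1)$, $k\ge2$. The multipliers are simple and lie on the unit circle. We can therefore take $v_k$ analytic in the parameters, with $Gv_k(\phi_1)=\overline{v_k(-\phi_1)}$.

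The vectors $\partial_{\phi_1}\gamma$ and $\partial_\varrho\gamma$ span the generalized eigenspace of the multiplier $1$. Thus

$$(\phi_1,\varrho,\zeta)\mapsto\gamma(\phi_1)+\sum_{k\ge2}\operatorname{Re}\big(\zeta_kv_k(\phi_1)\big)$$

defines coordinates for small $\zeta$. In these coordinates,

$$\dot\phi_1=\hat\nu_1+O(|\zeta|^2),\qquad \dot\varrho=O(|\zeta|^2),\qquad \dot\zeta_k=i\hat\nu_k\zeta_k+O(|\zeta|^2).$$

Put $\zeta_k=\epsilon\varrho_ke^{i\phi_k}$ with $1\le\varrho_k\le2$, and let $Y=(\theta,\varrho,\varrho_2,\dots,\varrho_d)$. On a fixed complex neighborhood, the system is

$$\dot\phi=\hat\nu(\theta,\varrho)+O(\epsilon),\qquad \dot Y=O(\epsilon),$$

and $G$ acts by $\phi\mapsto-\phi$. For small $\epsilon$, Sevryuk's theorem gives a positive measure of invariant tori.

On each torus, the derivative of the removed rotation angle is an analytic function. By the Diophantine condition, that angle is a linear function of time plus a quasi-periodic one. The corresponding solutions of (1) are therefore quasi-periodic. ■

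## 4. MULTINEURON DYNAMICS

### 4.1. An Attracting Invariant Manifold

Let $m=n=r$ and $q=p-2$. Consider the weights

$$\big((U_1\oplus L_2)g,\ (U_2\oplus R_2)g\big),\qquad U_1,U_2\in O(q),\quad g\in O(p).$$

Under (1), the matrices $U_1,U_2,g$ stay constant. The pair $(L_2,R_2)$ follows the two-neuron flow for $C_2=\operatorname{diag}(s_{p-1},\dots,s_r)$. Near $(L_*,R_*)$, these weights form an invariant manifold $\mathcal N$. In the quotient by the free action of $O(p)$, the set $\Gamma_\theta$ is an equilibrium.

**Proposition 7** *For admissible $\theta$, the eigenvalues of this equilibrium along $\mathcal N/O(p)$ lie on the imaginary axis. All other eigenvalues have negative real part.*

*Proof:* The first assertion follows from Proposition 2. The directions of $\theta$, $U_1$ and $U_2$ contribute zeros.

For the second, linearize the rotating-frame equations

$$\dot L=CR-L(Z+\Theta),\qquad \dot R=CL-R(Z^T+\Theta).$$

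Apart from the two-neuron block, there are three kinds of blocks.

First, the upper left $q\times q$ block of either perturbation satisfies $\dot\xi=-(\xi+\xi^T)\operatorname{diag}(s_1,\dots,s_q)$. Skew matrices are tangent to $\mathcal N$, and the symmetric part decays.

Second, in column $k\le q$, the entries in the row of an idle value $s$ give the eigenvalues $-s_k\pm s<0$.

Third, each $k\le q$ is coupled to the rotating pair. Write $s=s_k>\sigma_1$. For the rest of the proof, let $Z=NJ$ and $\Theta=-\theta J$ denote the $2\times2$ blocks, and put

$$X=Z+\Theta,\qquad X'=Z^T+\Theta.$$

Write the perturbations in column $k$ and rows $j,j+1$ as $\operatorname{diag}(a_1,a_2)\xi$ and $\operatorname{diag}(b_1,b_2)J\eta$. Write those in row $k$ and the last two columns as $\mathbf l$ and $\mathbf r$. With $\zeta_1=Z\eta+s\mathbf l^T$ and $\zeta_2=Z^T\xi+s\mathbf r^T$, we find

$$\dot\xi=X\eta-s\xi-\zeta_1,\qquad \dot\eta=X'\xi-s\eta-\zeta_2,\qquad \dot{\mathbf l}=-\mathbf lX-\xi^TZ.$$

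The conservation law of Section 2.1 gives $\frac{d}{dt}(\zeta_1-\zeta_2)=\Theta(\zeta_1-\zeta_2)$. Since $H\neq0$, the two directions of the $O(p)$-orbit in this block are complementary to the invariant subspace $\zeta_1=\zeta_2=\zeta$. We may therefore restrict to that subspace. Using $X^TZ=Z^TX$, we get there

$$\dot\zeta=Z\dot\eta+Z^T\dot\xi+\Theta\zeta. \tag{14}$$

Suppose that $\lambda$ is an eigenvalue with $\operatorname{Re}\lambda\ge0$. Put $u=\lambda+s$ and $d_l=u^2-\sigma_l^2\ne0$. We have $XX'=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ and $X'X=\operatorname{diag}(\sigma_2^2,\sigma_1^2)$, and

$$\xi=-(u^2-XX')^{-1}(u+X)\zeta,\qquad \eta=-(u^2-X'X)^{-1}(u+X')\zeta.$$

Thus $Z\eta+Z^T\xi=-M\zeta$, where

$$M=\frac{z_1}{d_1}\begin{bmatrix}z_1+\theta&u\\u&z_1-\theta\end{bmatrix}+\frac{z_2}{d_2}\begin{bmatrix}z_2-\theta&-u\\-u&z_2+\theta\end{bmatrix}.$$

Since $d_l+z_l^2=u^2+y-\rho^2$,

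$$d_1d_2\det(I+M)=(d_1+z_1^2)(d_2+z_2^2)-\rho^4+2\rho^2(u^2+y)=(u^2+y)^2.$$

By (14), $0=\det(\lambda(I+M)-\Theta)=\lambda^2\det(I+M)+\theta^2$. Hence $\lambda\ne0$ and $f_1f_2=-\theta^2$, where

$$f_l=\frac{\lambda(u^2+y)}{d_l}=\lambda+\frac{y+\sigma_l^2}{\lambda+2s+(s^2-\sigma_l^2)/\lambda}.$$

Both $f_l$ have positive real part, so their product cannot be a negative real number. This is a contradiction. ■

### 4.2. Proof of Proposition 1

*The active part.* Apply Proposition 6 to $C_2$, and take $U_1,U_2$ near $I$. This gives a set $\mathcal K$ of quasi-periodic trajectories, arbitrarily near $\Gamma_\theta$, with positive measure in $\mathcal N$. For $p=2$ this settles the active part.

For $p>2$, we use the stable foliation theorem [9]. Suppose that an equilibrium of a smooth vector field has only center and stable eigenvalues, and fix a smooth local center manifold. There is a local $C^1$ retraction $\pi$ onto that manifold with the following property. If the orbit of $\pi(x)$ stays sufficiently near the equilibrium, its distance from the orbit of $x$ is at most a constant times $e^{-ct}|x-\pi(x)|$, with $c>0$.

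By Proposition 7, this applies to $\mathcal N/O(p)$. Since $\pi$ is a submersion, the points of $\pi^{-1}(\mathcal K/O(p))$ near the equilibrium have positive measure.

To lift this conclusion, represent solutions as $x(t)g(t)$, with $x$ in a slice and $\dot g=\Xi(x)g$ for a smooth skew-symmetric matrix $\Xi$. If $x$ and $\bar x$ are exponentially close, then $\bar g^Tg$ has exponentially small derivative and so converges exponentially. The original solution is therefore exponentially asymptotic to a quasi-periodic solution in $\mathcal N$. This proves (a) and (b) for the active part.

*The remaining rows.* Along the limiting solution, $Z$ is conjugate by a constant orthogonal matrix to

$$U_1^T\operatorname{diag}(s_1,\dots,s_q)U_2\ \oplus\ Z_2(t).$$

The first block has positive definite symmetric part. For the second block, (2) shows that $\mathbf lE_2^{-1}\mathbf l^T$ and $\mathbf rF_2^{-1}\mathbf r^T$ are conserved. Here $E_2=I-L_2^TL_2$ and $F_2=I-R_2^TR_2$ are bounded and uniformly definite, because $a_k>1>b_k$.

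The forward propagators of $\dot{\mathbf l}=-\mathbf lZ$ and $\dot{\mathbf r}=-\mathbf rZ^T$ are thus uniformly bounded. By Gronwall's inequality, they remain bounded under an exponentially decaying change in $Z$. For each active trajectory found above, an open ball of initial values for the remaining rows therefore satisfies (a). Fubini's theorem gives positive measure in the full space.

*The column spaces.* Suppose that the column space of $L(t)$ converges. Then so does that of the quasi-periodic matrix $L_2(t)$, which must therefore be a constant plane $\mathcal L$.

By (1), the column space of $R_2$ is then $C_2^{-1}\mathcal L$, and $C_2^2\mathcal L=\mathcal L$. Since the singular values are simple, $\mathcal L$ is a coordinate plane. Being near $\Gamma_\theta$, the matrix $L_2$ has all its idle rows equal to zero. If $p<r$, this happens only on a null subset of $\mathcal K$, which we discard. The same argument applies to $R$, and (c) follows. ■

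## 5. CONCLUSION

When the nonzero singular values are simple and $2\le p\le r$, the absence of oscillations on the Stiefel product does not extend to any neighborhood of it, even after a null set is removed. Farther away, rotation can trap two neurons near any consecutive pair of the directions that the other neurons have not learned. Both behaviors have positive probability under every initialization with an everywhere positive density.

We have not estimated that probability, and our results concern the averaged equations rather than the stochastic learning rule. We have also used only one rotating pair. It remains open whether, for even $p\ge4$, several pairs can trap the whole network near the $p$ smallest nonzero singular values.
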